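\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\qed}{\hfill \rule{1.3mm}{3mm}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\ithead}[1]{\medskip\noindent{\it #1}}
\begin{document}

\title{\bf Central Limit Theorems from Norm Conditions for Panel Data with Subgaussian Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-sectional dependence is often classified by the largest eigenvalue of the error covariance matrix. Such a condition gives consistency of the fixed effect and pooled estimators, but their limit distributions have been derived from further structure, such as independence, mixing or a linear process. We show that this structure is unnecessary when the regressors are independent of the errors and, after removal of the effects, are subgaussian vectors. Suppose that standardized linear combinations of the errors have bounded moments of some order above two, and that the largest eigenvalue of the suitably weighted error covariance matrix is negligible relative to its trace. Then the least squares score is asymptotically mixed normal. Dependence across units and over time is otherwise arbitrary, in both regressors and errors, and $T$ may be fixed. Given the eigenvalue condition, the score is asymptotically normal with its usual variance for all such regressors if and only if quadratic forms in the errors obey a law of large numbers. Two results on inference follow under nondegeneracy conditions. If the errors are independent across groups of periods, the group $t$-test is valid for fixed $T$ at levels up to 8 percent. If the law of large numbers holds and autocovariances are summable, Driscoll--Kraay tests are valid as $T\to\infty$, for any $N$, without mixing or stationarity.
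\end{abstract}

\section{Introduction}

The errors of a panel regression are rarely independent across units, and the investigator rarely knows how the units are linked. It is therefore attractive to describe dependence only through the size of the error covariance matrix. Chamberlain and Rothschild (1983) and Chudik et al.\ (2011) separate weak from strong dependence in this way. Basak and Das (2018) compare several matrix norms for the purpose and favour the largest eigenvalue. They then ask whether the fixed effect and pooled estimators are asymptotically normal, and whether robust standard errors exist, when dependence is specified by a norm.

A norm bound yields consistency in a few lines. The limit distributions that we know of come from somewhere else. Basak and Das obtain theirs from independence over time. Under weak dependence they need $N/T\to0$, and under ergodic serial dependence they assume the central limit theorem. Driscoll and Kraay (1998) and Vogelsang (2012) rely on time series limit theory. Results that draw on the cross-section use spatial mixing (Conley, 1999; Jenish and Prucha, 2009), a network (Kojevnikov et al., 2021), or a linear process in independent shocks (Robinson and Thawornkaiwong, 2012; Hidalgo and Schafgans, 2021). Very general errors can be allowed if the regressors are independent across observations or of martingale type (Duan et al., 2021; Zhang et al., 2024). Some caution is warranted, since the mean of bounded uncorrelated variables need not be asymptotically normal.

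In this paper we first prove a central limit theorem in which norm conditions are the only restrictions on dependence within the errors and within the regressors. We assume that the regressors are independent of the errors and that, once the effects are removed, each regressor is a subgaussian vector of length $NT$. This is an eigenvalue bound with moment generating functions in place of variances, and it refers to no ordering, distance or graph. The errors must satisfy a moment bound of order $p>2$ on linear combinations, and the largest eigenvalue of their weighted covariance matrix must be small relative to its trace. Theorem 1 shows that the score is then asymptotically mixed normal. Theorem 2 gives a necessary and sufficient condition for it to be normal, with the usual variance, for all such regressors. Both theorems allow fixed $T$. Examples show that none of the assumptions of Theorem 1 can be dropped, and that exponential tails cannot replace subgaussian ones.

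We then turn to inference, under the usual kind of nondegeneracy conditions. When the errors are independent across groups of periods, the $t$-test of Ibragimov and M\"uller (2010) is valid in short panels with no model of the cross-section. When the condition of Theorem 2 holds and the error autocovariances are summable, the Driscoll--Kraay standard error is valid in long panels with no mixing assumption.

The closest earlier work concerns random projections. Sudakov (1978) and Diaconis and Freedman (1984) showed that a high-dimensional vector looks normal in most directions, and Dasgupta et al.\ (2006) obtained scale mixtures. Bobkov et al.\ (2023) give a systematic account. In that theory the direction has a specific law, such as the spherical or Gaussian law, or independent coordinates. Jiang et al.\ (2020) treat two independent log-concave vectors. Here the direction may have any subgaussian law.

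Our proof uses two recent results. Van Handel (2025), strengthening a theorem of Talagrand (1987), showed that a subgaussian vector is dominated by a Gaussian one in the convex order. Hua et al.\ (2026) deduced that it can be completed to a Gaussian vector by adding conditionally log-concave noise. We show that the score of this noise is nearly normal and nearly independent of the score of the regressor. Their sum is nearly normal because the completed regressor is Gaussian. Dividing characteristic functions then gives the result.

Section 2 defines the measures of dependence and relates them. Section 3.1 states the limit theorems, and Section 3.2 treats inference. Section 4 concludes. The theorems are proved in the appendix.

\section{Measuring Dependence by Norms}

Stack the errors by period as $\varepsilon=(\varepsilon_1',\ldots,\varepsilon_T')'\in\mathbb R^n$, where $n=NT$. Let $E\varepsilon=0$ and $\Gamma=E\varepsilon\varepsilon'$. Limits are taken along a sequence of panels, and the index of the sequence is suppressed. We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|\xi\|_p=(E|\xi|^p)^{1/p}$. Negative powers of singular matrices are taken in the Moore--Penrose sense.

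\head{Subgaussian Vectors:} A random vector $x$ is subgaussian with \emph{proxy} $G$, a nonnegative definite matrix, if
\[
E\exp(v'x)\le \exp(v'Gv/2)\qquad\text{for all } v .
\]

Such a vector has mean zero and lies in the range of $G$. It satisfies $Exx'\preceq G$ and $E(v'x)^4\le16(v'Gv)^2$. If $x^1,\ldots,x^k$ each have proxy $G$, then by convexity $\sum_jl_jx^j$ has proxy $(\sum_j|l_j|)^2G$, however the vectors are related.

\ithead{Example 1:} A bounded multiple of $I$ is a proxy for each of the following, after centering:
\begin{itemize}
\item a filter of bounded norm applied to independent bounded or Gaussian shocks;
\item a Lipschitz function of a standard Gaussian vector, with bounded Lipschitz constant;
\item bounded variables that are negatively associated, or have a dependency graph of bounded degree.
\end{itemize}
The property survives mixing of centered laws, adding a bounded number of arbitrarily dependent vectors, and reweighting by a bounded density followed by centering. These operations generally destroy the structure with which one started.

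\medskip
Fix the proxy $G$ of the regressors, assume $s^2=\tr(G\Gamma)>0$, and put
\[
U=G^{1/2}\varepsilon/s,\qquad \Psi=EUU',\qquad\text{so that}\quad \tr\Psi=1 .
\]

\head{First-order Dependence:} The index of first-order dependence is $\rho=\lambda_{\max}(\Psi)$.

\ithead{Example 2:} Let $G$ be a multiple of $I$. Then $\rho=\lambda_{\max}(\Gamma)/\tr\Gamma$. If $\tr\Gamma$ is of exact order $NT$ and $\lambda_{\max}(\Gamma)=O(h_N)$, then $\rho=O(h_N/NT)$. Thus $\rho\to0$ as $N\to\infty$ under weak or semi-strong dependence, $h_N=o(N)$, whatever $T$ is. Under strong dependence, $h_N=N$, we have $\rho\to0$ as $T\to\infty$.

\ithead{Example 3:} Regressors with common factors can be handled by taking $G=I_T\otimes\Sigma$. If $\Gamma=I_T\otimes\Omega$, then $\rho=\lambda_{\max}(\Sigma\Omega)/\{T\,\tr(\Sigma\Omega)\}\le1/T$ for all $\Sigma$ and $\Omega$.

\head{Second-order Dependence:} The index of second-order dependence is
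\[
\delta=\sup_{\|A\|\le1}E\,|U'AU-\tr(A\Psi)| .
\]

The condition $\delta\to0$ is a law of large numbers for quadratic forms. A condition of this kind appears in Yaskov's (2016) characterization of the Marchenko--Pastur law. It can be checked from an eigenvalue. Put $\lambda^*(\eta)=\lambda_{\max}\{\Var(\eta\otimes\eta)\}$, so that $\Var(\eta'A\eta)\le\lambda^*(\eta)\|A\|_F^2$. The matrix $\Var(\varepsilon_t\otimes\varepsilon_t)$ is the centered version of the fourth moment matrix $V_F$ of Basak and Das, and $\lambda^*(\varepsilon_t)\le\lambda_{\max}(V_F)$.

\ithead{Proposition 1:} {\it (a) If $\varepsilon=B\eta$ with $E\eta\eta'=I$, then $\delta^2\le\rho\,\lambda^*(\eta)$.

(b) If the $\varepsilon_t$ are i.i.d.\ with variance $\Omega$, and $G$ is a multiple of $I$, then
\[
\delta^2\le 2\rho+\frac{N\lambda^*(\varepsilon_t)}{T(\tr\Omega)^2}.
\]}

\noindent{\sc Proof:} Take $A$ symmetric with $\|A\|\le1$. Then $\tr(A\Psi A\Psi)\le\tr\Psi^2\le\rho$.

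For (a), write $U=F\eta$ with $FF'=\Psi$, and note that $\|F'AF\|_F^2=\tr(A\Psi A\Psi)$.

For (b), the terms $\varepsilon_t'A_{tt'}\varepsilon_{t'}$, $t\le t'$, are uncorrelated. Each diagonal term has variance at most $N\lambda^*(\varepsilon_t)$. The remaining terms contribute at most $2\,\tr(A\Gamma A\Gamma)\le2\rho(\tr\Gamma)^2$ to $\Var(\varepsilon'A\varepsilon)$. Divide by $(\tr\Gamma)^2$. \qed

\medskip
For instance, $\lambda^*(\eta)$ is bounded if the coordinates of $\eta$ are centered, four-wise independent, and have bounded fourth moments. On the other hand, $\delta$ does not tend to zero if the errors share a random volatility, or if their correlation pattern is itself random. The next result shows that, under a moment condition, a hidden regime of this sort is the only obstacle.

\head{States:} A \emph{state} is a function $C$ of $\varepsilon$ with finitely many values. Put $\Gamma_C=E(\varepsilon\varepsilon'|C)$, $\Psi_C=E(UU'|C)$, and
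\[
\delta(C)=\sup_{\|A\|\le1}E\,|U'AU-\tr(A\Psi_C)| .
\]

\ithead{Proposition 2:} {\it Suppose that $2<p\le4$ and $\|v'\varepsilon\|_p\le\kappa\|v'\varepsilon\|_2$ for all $v$. For every integer $m\ge1$ there is a state $C$ with at most $2^m$ values such that
\[
\delta(C)\le 2\kappa^2m^{-(p-2)/(2p)} .
\]}

\noindent{\sc Proof:} We refine a partition step by step, as in the regularity lemma of Frieze and Kannan (1999). Call the right side $\eta$, and suppose that no such state exists. Let $C_0$ be constant. Given $C_{j-1}$, with $j\le m$, choose $A_j$ with $\|A_j\|\le1$ such that
\[
\Delta_j=U'A_jU-E(U'A_jU|C_{j-1})\quad\text{satisfies}\quad E|\Delta_j|>\eta .
\]
Let $\sigma_j\in\{-1,1\}$ be the sign of $\Delta_j$. Put $C_j=(C_{j-1},\sigma_j)$ and $f_j=\sigma_j-E(\sigma_j|C_{j-1})$. The $f_j$ are orthogonal, $|f_j|\le2$, $Ef_j^2\le1$, and $E(f_jU'A_jU)=E|\Delta_j|>\eta$.

Put $\bar U=\Psi^{-1/4}U$ and $B_j=\Psi^{1/4}A_j\Psi^{1/4}$. Then $U'A_jU=\bar U'B_j\bar U$, and
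\[
\|B_j\|_F^2=\tr(A_j'\Psi^{1/2}A_j\Psi^{1/2})\le\|\Psi^{1/2}\|_F^2=1 .
\]
Let stars denote an independent copy. By the Cauchy--Schwarz inequality,
\[
\eta^2<\|E(f_j\bar U\bar U')\|_F^2=E(f_jf_j^*\chi),\qquad \chi=(U'\Psi^{-1/2}U^*)^2 .
\]
Averaging over $j$ gives $\eta^2<E(h\chi)$, where $h=m^{-1}\sum_jf_jf_j^*$.

Now $|h|\le4$ and $Eh^2\le1/m$, so $\|h\|_{p/(p-2)}\le4m^{-(p-2)/p}$. Applying the moment condition given $U^*$, and then Minkowski's inequality,
\[
\|\chi\|_{p/2}\le\kappa^2\big\||U^*|^2\big\|_{p/2}\le\kappa^2\sum_i\|U_i\|_p^2\le\kappa^4 .
\]
H\"older's inequality yields $E(h\chi)\le\eta^2$, a contradiction. \qed

\head{Remark 1:} The number of states does not depend on $N$, $T$ or $\Gamma$. Proposition 2 is a second-order counterpart of the factor representation of strong dependence. Up to a small error, finitely many regimes account for the fluctuations of all bounded quadratic forms.

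\section{Linear Panel Data Models}

Consider $y_{it}=\mu_i+x_{it}'\beta+\varepsilon_{it}$ with a fixed number $k$ of regressors, and stack the observations by period. Let $M$ be the projection that removes the unit means, for the fixed effect estimator, or the grand mean, for the pooled estimator. In the pooled case the random effects are counted as part of $\varepsilon$. Put
\[
\tilde X=MX,\qquad Q=\tilde X'\tilde X,\qquad S=\tilde X'\varepsilon,\qquad\text{so that}\quad \hat\beta-\beta=Q^{-1}S .
\]
The usual conditional variances of the score $S$ and of $\hat\beta$ are $W=\tilde X'\Gamma\tilde X$ and $V=Q^{-1}WQ^{-1}$. Define $W_C$ and $V_C$ in the same way, with $\Gamma_C$ in place of $\Gamma$.

\head{Assumption A1:} $X$ is independent of $\varepsilon$.

\head{Assumption A2:} Each column of $\tilde X$ is subgaussian with proxy $G$.

\head{Assumption A3:} For some fixed $p\in(2,4]$ and $\kappa<\infty$, we have $\|v'\varepsilon\|_p\le\kappa\|v'\varepsilon\|_2$ for all $v$.

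\medskip
If a regressor $x$ has $MEx=0$ and $x-Ex$ has proxy $G_0$, then $Mx$ has proxy $MG_0M$. One may take $G=G_0$ when $G_0$ commutes with $M$. This covers multiples of $I$ and, in the fixed effect case, $I_T\otimes\Sigma$.

\subsection{Asymptotic Distribution: Fixed and Random Effect Models}

For laws on $\mathbb R^k$, let $d(\mu,\nu)$ be the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over 1-Lipschitz functions with $|f|\le1$. This distance metrizes weak convergence. The following is our main result.

\head{Theorem 1:} {\it Let A1--A3 hold and let $\rho\to0$. There are states $C$ with at most $\rho^{-1/2}$ values, whose definition depends only on $G$ and the law of $\varepsilon$, such that
\[
E\,d\big(\Law(S/s\mid X,C),\ N(0,W_C/s^2)\big)\to0 .
\]
If also $s^2/\lambda_{\min}(W_C)=O_p(1)$, then $V_C^{-1/2}(\hat\beta-\beta)\Rightarrow N(0,I_k)$.}

\medskip
In particular, every limit law of $S/s$ is a mixture of centered normal laws. As a special case, let $x$ and $y$ be independent vectors in $\mathbb R^n$ with identity covariance and with proxies that are bounded multiples of $I$. Then every limit law of $x'y/\sqrt n$ is a normal scale mixture. The next theorem determines when the state can be ignored.

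\head{Theorem 2:} {\it (a) Under A1 and A2, there is a constant $\gamma_k$ depending only on $k$ such that
\begin{equation}\label{rate}
E\,d\big(\Law(S/s\mid X),\ N(0,W/s^2)\big)\le\frac{\gamma_k}{\sqrt{\log\{2+1/(\delta+\rho)\}}}.
\end{equation}
If $\delta+\rho\to0$ and $s^2/\lambda_{\min}(W)=O_p(1)$, then $V^{-1/2}(\hat\beta-\beta)\Rightarrow N(0,I_k)$.

(b) Conversely, let $\rho\to0$, and let $G=MGM$, as can always be arranged. Suppose that the left side of (\ref{rate}) tends to zero for every sequence of single centered Gaussian regressors that are independent of $\varepsilon$ and have covariance between $G/2$ and $G$. Then $\delta\to0$.}

\medskip
So, when $\rho\to0$, the central limit theorem holds for all subgaussian regressors as soon as it holds for the Gaussian ones. Proposition 1(b) and Theorem 2(a) give the following statement in terms of two eigenvalues.

\head{Corollary 1:} {\it Let the $\varepsilon_t$ be i.i.d.\ with variance $\Omega$, with $\tr\Omega/N$ bounded away from zero. Let A1 and A2 hold with $G$ a multiple of $I$, and let $s^2/\lambda_{\min}(W)=O_p(1)$. If
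\[
\lambda_{\max}(\Omega)+\lambda^*(\varepsilon_t)=o(NT),
\]
then $V^{-1/2}(\hat\beta-\beta)\Rightarrow N(0,I_k)$.}

\head{Remark 2:} Under weak dependence, Basak and Das assume $\lambda_{\max}(V_F)=O(N)$ and $N/T\to0$. Corollary 1 replaces the second requirement by $T\to\infty$, and allows fixed $T$ when $\lambda^*(\varepsilon_t)=o(N)$. The price is A1 and A2, which they do not impose.

\head{Remark 3:} Apart from the rate in (\ref{rate}), A2 is needed only approximately. Suppose that for each $\eta>0$ there is a matrix, independent of $\varepsilon$, whose columns $x^\eta$ have proxy $K_\eta G$ and satisfy $E(x-x^\eta)'\Gamma(x-x^\eta)\le\eta s^2$ for the corresponding columns $x$ of $\tilde X$. Here $K_\eta$ does not depend on $n$. Passing to this matrix moves both laws in Theorem 1 or 2 by at most $\sqrt{k\eta}$ in expected distance, so the convergence statements persist. By truncation, this covers linear processes whose i.i.d.\ innovations have only a finite variance.

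\medskip
The following examples show what the assumptions do. A pair of vectors $(x,\varepsilon)$ can be placed in a two-period fixed effect panel by using $(x,-x)$ and $(\varepsilon,-\varepsilon)$.

\ithead{Example 4 (exponential tails are not enough):} Let the $N$ units be the pairs $i<j$ among $m$ agents. Let $x_{ij}=a_ia_j$ and $\varepsilon_{ij}=b_ib_j$, where all $a_i$ and $b_i$ are independent random signs. Such products are a familiar source of non-normal limits (Menzel, 2021). Both covariance matrices equal $I$, and with $G=I$ we have $\rho=1/N$. By hypercontractivity, $\|v'x\|_r=\|v'\varepsilon\|_r\le(r-1)|v|$ for all $r\ge2$. So A3 holds, and linear combinations of $x$ have uniformly exponential tails.

Moreover $\delta\to0$. Let a superscript $(i)$ restrict a vector to the pairs containing $i$. For symmetric $A$ with $\|A\|\le1$, changing the sign of $b_i$ changes $\varepsilon'A\varepsilon$ by at most $4\sqrt m\,|(A\varepsilon)^{(i)}|+4m$. The squares of these bounds sum to $O(m^3)$, so the Efron--Stein inequality gives $\delta=O(m^{-1/2})$. Nevertheless,
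\[
\frac{x'\varepsilon}{\sqrt N}=\frac{(\sum_ia_ib_i)^2-m}{2\sqrt N}\Rightarrow\frac{\chi_1^2-1}{\sqrt2},
\]
which is not even symmetric. The normalized sum of the errors has the same limit. By Theorem 2, the score of these same errors is asymptotically normal for every independent regressor whose proxy is a bounded multiple of $I$.

\ithead{Example 5 (strict exogeneity cannot replace A1):} Let $u$ be the error vector of Example 4. Let $x$ consist of independent random signs, independent of $u$, and put $\varepsilon_i=x_iu_i$. Each of $x$ and $\varepsilon$ has i.i.d.\ coordinates, $E(\varepsilon|x)=0$ and $\Var(\varepsilon|x)=I$. Yet $x'\varepsilon/\sqrt N=\sum_iu_i/\sqrt N$ has the skewed limit above.

\ithead{Example 6 (A3 cannot be dropped):} Let $H$ be a Hadamard matrix of order $N$. Let $\varepsilon_1$ and $\varepsilon_2$ be independent, each a uniformly chosen column of $H$ with a random sign. The errors take the values $\pm1$, $\Omega=I$, and $\lambda^*(\varepsilon_t)=\lambda_{\max}(V_F)=N$. Let $x=Hz/\sqrt N$, where $z$ consists of independent random signs, and use the regressor $(x,-x)$, which has proxy $2I$. Then $S/\sqrt N$ takes the values $0$ and $\pm2$, with probabilities $1/2$ and $1/4$ each. This also shows that $o(NT)$ cannot be replaced by $O(NT)$ in Corollary 1.

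\ithead{Example 7 ($\rho\to0$ cannot be dropped):} Given any $G$ and $\Gamma$, let $\lambda_1=\rho\ge\lambda_2\ge\cdots$ and $P_j$ be the eigenvalues and orthonormal eigenvectors of $\Gamma^{1/2}G\Gamma^{1/2}/s^2$. Put $\varepsilon=\Gamma^{1/2}\sum_j\xi_jP_j$, where the $\xi_j$ are independent, $\xi_1$ is a random sign and the others are standard normal. Then A3 holds. For $x\sim N(0,G)$,
\[
E(e^{ix'\varepsilon/s}\mid x)=\cos(\sqrt\rho\,z_1)\exp\Big(-\sum_{j>1}\lambda_jz_j^2/2\Big),
\]
with independent standard normal $z_j$. If $\rho$ stays away from zero, this is below a negative constant with probability bounded away from zero. A mixture of centered normal laws has a positive characteristic function.

\subsection{Robust Inference: Fixed Effect Model}

\subsubsection{Short Panels}

The state in Theorem 1 is not observed, but mixed normality is enough for a valid test. Divide the periods into a fixed number $q\ge2$ of groups, each with at least two periods. Let $\hat\beta_g$ be the fixed effect estimator from group $g$, and let $Q_g$ and $s_g$ be the corresponding values of $Q$ and $s$. For a fixed vector $l$, let $t_q$ be the ordinary one-sample $t$ statistic of the $q$ numbers $l'(\hat\beta_g-\beta)$. Let $cv(\alpha)$ be the two-sided level $\alpha$ critical value of Student's law with $q-1$ degrees of freedom.

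\head{Theorem 3:} {\it Let A1 hold, and let the errors of different groups be independent. Suppose that A2, A3 and $\rho\to0$ hold within each group. Suppose also that, for some deterministic $r_n>0$,
\[
\max_g\frac{r_ns_g}{\lambda_{\min}(Q_g)}=O_p(1),\qquad \frac1{r_n\max_g|l'(\hat\beta_g-\beta)|}=O_p(1).
\]
Then $\limsup P(|t_q|>cv(\alpha))\le\alpha$ for every $\alpha\le0.08$.}

\medskip
The displayed conditions say that $r_n$ is the exact rate of the group estimators. With weak dependence and fixed $T$, the natural choice is $r_n=\sqrt N$. Ibragimov and M\"uller (2010) assume a normal or mixed normal limit for the group estimators. Theorem 3 derives it, with as few as four periods. The regressors may be dependent across groups, and no condition is placed on $\delta$.

\subsubsection{Long Panels}

Let $\tilde X_t$ be the block of $\tilde X$ for period $t$, and let $e_t$ be the vector of fixed effect residuals. For an integer bandwidth $b$, the Driscoll--Kraay estimator is
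\[
\hat W=\sum_{t,t'}\Big(1-\frac{|t-t'|}{b}\Big)_+\tilde X_t'e_te_{t'}'\tilde X_{t'},\qquad \hat V=Q^{-1}\hat WQ^{-1}.
\]
Put $\Gamma_{tt'}=E\varepsilon_t\varepsilon_{t'}'$ and $\Omega=T^{-1}\sum_t\Gamma_{tt}$. The next assumption is a nonstationary version of the covariance summability used by Basak and Das.

\head{Assumption A4:} For a fixed summable sequence $a_0,a_1,\ldots$, and all $u,v,t,t'$,
\[
|u'\Gamma_{tt'}v|\le a_{|t-t'|}\,(u'\Omega u)^{1/2}(v'\Omega v)^{1/2}.
\]

\head{Theorem 4:} {\it Let A1, A2 and A4 hold with $G=I_T\otimes\Sigma$, and let $\delta\to0$. Suppose that $T\,\tr\Sigma/\lambda_{\min}(Q)=O_p(1)$, $b\to\infty$ and $b/T\to0$. Then $(\hat W-W)/s^2\to0$ in probability. If also $s^2/\lambda_{\min}(W)=O_p(1)$, then for every $q\times k$ matrix $R$ of rank $q$,
\[
(R\hat\beta-R\beta)'(R\hat VR')^{-1}(R\hat\beta-R\beta)\Rightarrow\chi^2_q .
\]}

No bound is placed on $N$ or on the eigenvalues of $\Omega$ and $\Sigma$. The theorem therefore applies in the same form to weak, semi-strong and strong cross-sectional dependence.

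\section{Conclusions}

For subgaussian regressors that are independent of the errors, norm conditions give a limit distribution as well as consistency. The first-order index and a moment bound give mixed normality. The second-order index decides whether the usual normal limit holds for all such regressors. Neither conclusion needs a long panel or a model of how the units are linked.

Several questions remain. We do not know whether the logarithmic rate in Theorem 2 can be improved. We also do not know whether tails strictly between exponential and Gaussian suffice. Finally, our feasible tests use some information about the time dimension, and we give no standard error for a fixed number of periods with unrestricted serial dependence.

\section*{References}

\begin{description}
\item Bakirov, N. K. and G. J. Sz\'ekely (2006): Student's $t$-test for Gaussian scale mixtures, {\it Journal of Mathematical Sciences}, 139, 6497--6505.
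\item Basak, G. K. and S. Das (2018): Understanding cross-sectional dependence in panel data, arXiv preprint.
\item Bobkov, S., G. Chistyakov and F. G\"otze (2023): {\it Concentration and Gaussian Approximation for Randomized Sums}, Springer.
\item Caffarelli, L. A. (2000): Monotonicity properties of optimal transportation and the FKG and related inequalities, {\it Communications in Mathematical Physics}, 214, 547--563.
\item Chamberlain, G. and M. Rothschild (1983): Arbitrage, factor structure, and mean-variance analysis on large asset markets, {\it Econometrica}, 51, 1281--1304.
\item Chatterjee, S. (2009): Fluctuations of eigenvalues and second order Poincar\'e inequalities, {\it Probability Theory and Related Fields}, 143, 1--40.
\item Chudik, A., M. H. Pesaran and E. Tosetti (2011): Weak and strong cross-section dependence and estimation of large panels, {\it Econometrics Journal}, 14, C45--C90.
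\item Conley, T. G. (1999): GMM estimation with cross sectional dependence, {\it Journal of Econometrics}, 92, 1--45.
\item Dasgupta, S., D. Hsu and N. Verma (2006): A concentration theorem for projections, {\it Uncertainty in Artificial Intelligence}; arXiv:1206.6813.
\item Diaconis, P. and D. Freedman (1984): Asymptotics of graphical projection pursuit, {\it Annals of Statistics}, 12, 793--815.
\item Driscoll, J. C. and A. C. Kraay (1998): Consistent covariance matrix estimation with spatially dependent panel data, {\it Review of Economics and Statistics}, 80, 549--560.
\item Duan, J., I. Popescu and F. Zhou (2021): A product-CLT and its application in invariance principle of random projection, arXiv:2106.14825.
\item Frieze, A. and R. Kannan (1999): Quick approximation to matrices and applications, {\it Combinatorica}, 19, 175--220.
\item Hidalgo, J. and M. Schafgans (2021): Inference without smoothing for large panels with cross-sectional and temporal dependence, {\it Journal of Econometrics}, 223, 125--160.
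\item Hua, D. M., A. Song and S. Tudose (2026): On Talagrand's convexity conjecture, arXiv:2605.10908.
\item Ibragimov, R. and U. K. M\"uller (2010): $t$-statistic based correlation and heterogeneity robust inference, {\it Journal of Business and Economic Statistics}, 28, 453--468.
\item Jenish, N. and I. R. Prucha (2009): Central limit theorems and uniform laws of large numbers for arrays of random fields, {\it Journal of Econometrics}, 150, 86--98.
\item Jiang, H., Y. T. Lee and S. S. Vempala (2020): A generalized central limit conjecture for convex bodies, in {\it Geometric Aspects of Functional Analysis}, Springer; arXiv:1909.13127.
\item Kojevnikov, D., V. Marmer and K. Song (2021): Limit theorems for network dependent random variables, {\it Journal of Econometrics}, 222, 882--908.
\item Menzel, K. (2021): Bootstrap with cluster-dependence in two or more dimensions, {\it Econometrica}, 89, 2143--2188.
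\item Robinson, P. M. and S. Thawornkaiwong (2012): Statistical inference on regression with spatial dependence, {\it Journal of Econometrics}, 167, 521--542.
\item Sudakov, V. N. (1978): Typical distributions of linear functionals in finite-dimensional spaces of high dimension, {\it Soviet Mathematics Doklady}, 19, 1578--1582.
\item Talagrand, M. (1987): Regularity of Gaussian processes, {\it Acta Mathematica}, 159, 99--149.
\item van Handel, R. (2025): On the subgaussian comparison theorem, arXiv:2512.18588.
\item Vogelsang, T. J. (2012): Heteroskedasticity, autocorrelation, and spatial correlation robust inference in linear panel models with fixed-effects, {\it Journal of Econometrics}, 166, 303--319.
\item Yaskov, P. (2016): Necessary and sufficient conditions for the Marchenko--Pastur theorem, {\it Electronic Communications in Probability}, 21.
\item Zhang, Z., P. Ding, W. Zhou and H. Wang (2024): With random regressors, least squares inference is robust to correlated errors with unknown correlation structure, arXiv:2410.05567.
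\end{description}

\section*{Appendix}

Besides standard Gaussian calculus, we use three results.

\begin{itemize}
\item[(R1)] (van Handel, 2025, Theorem 1.1.) There is a universal constant $L_0$ such that, if $z$ has proxy $I$ and $Z\sim N(0,I)$, then $Ef(z)\le Ef(L_0Z)$ for every convex $f$. We may take $L_0\ge1$.
\item[(R2)] (Caffarelli, 2000.) A law with a log-concave density with respect to $N(0,L^2I)$ is the image of $N(0,I)$ under an $L$-Lipschitz map.
\item[(R3)] (Bakirov and Sz\'ekely, 2006; see Ibragimov and M\"uller, 2010, Theorem 1.) For $q\ge2$ independent centered normal variables with arbitrary variances, not all zero, the one-sample $t$ statistic satisfies $P(|t|>cv(\alpha))\le\alpha$ whenever $\alpha\le0.083$.
\end{itemize}

\head{PROOF OF THEOREM 1:}

The first lemma is due to Hua et al.\ (2026, Proposition 3.3 and the proof of their Theorem 1.1). We include their argument for completeness. Put $L=2L_0$.

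\head{Lemma 1:} {\it Let $z$ take finitely many values and have proxy $I$. Then $z$ can be coupled with $g\sim N(0,L^2I)$ so that, given $z$, the vector $g-z$ has mean zero and is distributed as an $L$-Lipschitz function of a standard Gaussian vector.}

\medskip\noindent{\sc Proof:} Let $z=z_j$ with probability $p_j>0$. For affine functions $\ell_j$ put
\[
H=E\log\sum_jp_je^{\ell_j(g)}-\sum_jp_j\ell_j(z_j).
\]
Since $Eg=Ez=0$, adding one affine function to all the $\ell_j$ does not change $H$. So we may impose $\sum_jp_j\ell_j=0$. Then $f=\max_j\ell_j$ is convex and nonnegative. By (R1),
\[
\sum_jp_j\ell_j(z_j)=\tfrac12\sum_jp_j\ell_j(2z_j)\le\tfrac12Ef(2z)\le\tfrac12Ef(g).
\]
Hence $H\ge\frac12Ef(g)+\log\min_jp_j$. As a function of the coefficients of the $\ell_j$, $Ef(g)$ is continuous, positively homogeneous, and positive away from the origin. Therefore $H$ attains its minimum.

At the minimum, the first-order conditions say that the functions $\pi_j=p_je^{\ell_j}/\sum_ip_ie^{\ell_i}$ satisfy $E\pi_j(g)=p_j$ and $E\,g\pi_j(g)=p_jz_j$. Define the coupling by $P(z=z_j|g)=\pi_j(g)$. Given $z=z_j$, the vector $g$ has mean $z_j$ and the log-concave density $\pi_j/p_j$ with respect to $N(0,L^2I)$. Apply (R2). \qed

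\medskip
Now fix a state $C$ with $J$ values $c$, of probabilities $p_c>0$. Put
\[
\phi_c(y)=E(e^{iy'U}|C=c),\qquad \rho_c=\lambda_{\max}(\Psi_c),\qquad \epsilon=\delta(C)+\sqrt{J\rho}.
\]
The function $\phi_c$ is $\sqrt{\rho_c}$-Lipschitz. Since $p_c\Psi_c\preceq\Psi$,
\begin{equation}\label{rhoc}
\sum_cp_c\sqrt{\rho_c}\le\sqrt\rho\sum_c\sqrt{p_c}\le\sqrt{J\rho}.
\end{equation}
Fix $\Lambda\ge1$, and let $\sum_c'$ denote summation over the states with $\tr\Psi_c\le\Lambda$.

\head{Lemma 2:} {\it Let $w=\Phi(Z)$, where $Z\sim N(0,I)$ is independent of $\varepsilon$, $\Phi$ is $\ell$-Lipschitz with $\ell\ge1$, and $Ew=0$. Put $\sigma_c^2=Ew'\Psi_cw$. Then $\sigma_c^2\le\ell^2\tr\Psi_c$, and for every fixed $y$,
\[
\sum\nolimits_c'p_c\,E\big|\phi_c(y+w)-e^{-\sigma_c^2/2}\phi_c(y)\big|\le4\ell^3\Lambda\epsilon .
\]}

\noindent{\sc Proof:} We use a Stein kernel, constructed as in Chatterjee (2009). Let $Z^*$ be an independent copy of $Z$, and put $Z_\alpha=\alpha Z+\sqrt{1-\alpha^2}Z^*$. For Lipschitz functions $F_1$ and $F_2$, the Gaussian covariance identity reads
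\[
\mathrm{Cov}(F_1(Z),F_2(Z))=\int_0^1E\,\nabla F_1(Z_\alpha)'\nabla F_2(Z)\,d\alpha .
\]
Let $\dot\Phi$ be the Jacobian of $\Phi$, and put $\tau=\int_0^1E\{\dot\Phi(Z_\alpha)|Z\}\,d\alpha\;\dot\Phi(Z)'$. Then $\|\tau\|\le\ell^2$. The identity gives $E\tau=Eww'$ and, for every vector $u$ and real $t$,
\begin{equation}\label{stein}
E\big[(u'w)e^{itu'w}\big]=it\,E\big[(u'\tau u)e^{itu'w}\big].
\end{equation}
In particular, $\sigma_c^2=E\,\tr(\tau\Psi_c)$ and $|\tr(\tau\Psi_c)|\le\ell^2\tr\Psi_c$.

For $0\le t\le1$ put $h_c(t)=E\phi_c(y+tw)$. The Gaussian Poincar\'e inequality, applied to the real and imaginary parts, gives
\begin{equation}\label{poinc}
E|\phi_c(y+tw)-h_c(t)|\le2\ell\sqrt{\rho_c}.
\end{equation}
Differentiating $h_c$ and applying (\ref{stein}) given $U$, we obtain
\[
h_c'(t)=-t\,E\big[(U'\tau U)\,e^{i(y+tw)'U}\mid C=c\big].
\]
Replacing $U'\tau U$ by $\tr(\tau\Psi_c)$ changes the right side by at most
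\[
d_c=E\big[\,|U'\tau U-\tr(\tau\Psi_c)|\mid C=c\big].
\]
As $\tau$ is independent of $\varepsilon$, we have $\sum_cp_cd_c\le\ell^2\delta(C)$. After the replacement, the right side is $-t\,E[\tr(\tau\Psi_c)\phi_c(y+tw)]$. If $\tr\Psi_c\le\Lambda$, then by (\ref{poinc}) this is within $2\ell^3\Lambda\sqrt{\rho_c}$ of $-t\sigma_c^2h_c(t)$. Thus
\[
|h_c'(t)+t\sigma_c^2h_c(t)|\le d_c+2\ell^3\Lambda\sqrt{\rho_c}.
\]
Multiply by $e^{-(1-t^2)\sigma_c^2/2}\le1$ and integrate over $[0,1]$. The same bound follows for $|h_c(1)-e^{-\sigma_c^2/2}\phi_c(y)|$. Add (\ref{poinc}) at $t=1$, sum over $c$, and use (\ref{rhoc}). \qed

\medskip
The next lemma is the central step.

\head{Lemma 3:} {\it There is a universal constant $L'$ such that, if $z$ has proxy $K^2I$ with $K\ge1$, then
\[
\sum\nolimits_c'p_c\,E\big|\phi_c(z)-e^{-z'\Psi_cz/2}\big|\le e^{L'K^2\Lambda}\,\epsilon .
\]}

\noindent{\sc Proof:} Conditional expectations of $z$ on increasing finite partitions have the same proxy, by Jensen's inequality, and can be chosen to converge to $z$ almost surely. By bounded convergence we may assume that $z$ takes finitely many values.

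Put $\ell=KL$. Lemma 1, rescaled, gives $g\sim N(0,\ell^2I)$ such that $w=g-z$ satisfies the conditions of Lemma 2 given $z$. Put
\[
m_c=\ell^2\tr\Psi_c,\qquad \sigma_c^2(z)=E(w'\Psi_cw|z)\le m_c .
\]
Apply Lemma 2 twice. The first application is to the vector $g$, with $y=0$. The second is to $w$, given $z$, with $y=z$. They yield
\begin{align*}
\sum\nolimits_c'p_cE\big|\phi_c(g)-e^{-m_c/2}\big|&\le4\ell^3\Lambda\epsilon,\\
\sum\nolimits_c'p_cE\big|\phi_c(g)-e^{-\sigma_c^2(z)/2}\phi_c(z)\big|&\le4\ell^3\Lambda\epsilon .
\end{align*}
Eliminate $\phi_c(g)$ and multiply by $e^{\sigma_c^2(z)/2}\le e^{\ell^2\Lambda/2}$. This gives
\begin{equation}\label{divide}
\sum\nolimits_c'p_cE\big|\phi_c(z)-e^{-\{m_c-\sigma_c^2(z)\}/2}\big|\le8\ell^3\Lambda e^{\ell^2\Lambda/2}\epsilon .
\end{equation}

It remains to identify the exponent. Since $E(w|z)=0$,
\[
m_c-\sigma_c^2(z)-z'\Psi_cz=E(m_c-g'\Psi_cg\mid z).
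\]
The mean absolute value of the right side is at most
\[
\{\Var(g'\Psi_cg)\}^{1/2}=\ell^2(2\,\tr\Psi_c^2)^{1/2}\le\ell^2\sqrt{2\Lambda\rho_c}.
\]
Also $|e^{-a/2}-e^{-b/2}|\le|a-b|/2$ for $a,b\ge0$. By (\ref{rhoc}), replacing $m_c-\sigma_c^2(z)$ by $z'\Psi_cz$ in (\ref{divide}) adds at most $\ell^2\sqrt\Lambda\,\epsilon$. The total is at most $e^{L'K^2\Lambda}\epsilon$ for a suitable $L'$. \qed

\medskip
Below, $\gamma_k$ denotes constants that depend only on $k$.

\head{Lemma 4:} {\it Under A1 and A2, for all $r\ge1$ and $\Lambda\ge1$,
\[
E\,d\big(\Law(S/s|X,C),N(0,W_C/s^2)\big)\le\gamma_k\Big\{\frac1r+P(\tr\Psi_C>\Lambda)+e^{\gamma_kr^2\Lambda}\epsilon\Big\}.
\]}

\noindent{\sc Proof:} Let $\zeta$ be a fixed vector in $\mathbb R^k$ with finite variance whose characteristic function vanishes outside the unit ball. Convolving two laws $\mu$ and $\nu$ with the law of $\zeta/r$ moves each by at most $E|\zeta|/r$. By Fourier inversion, the resulting densities differ by at most $\int_{|\theta|\le r}|\hat\mu-\hat\nu|\,d\theta$. Use this bound inside the ball of radius $r$, and Chebyshev's inequality outside it. We get
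\begin{equation}\label{smooth}
d(\mu,\nu)\le\gamma_k\Big\{\frac{1+\int|y|^2d(\mu+\nu)}{r}+r^k\int_{|\theta|\le r}|\hat\mu(\theta)-\hat\nu(\theta)|\,d\theta\Big\}.
\end{equation}

Let $\mu$ and $\nu$ be the two random laws in the lemma. Both have expected second moment $E\,\tr W_C/s^2\le k$. For $|\theta|\le r$, the vector $z=G^{-1/2}\tilde X\theta$ has proxy $kr^2I$, and $\theta'S/s=z'U$. By A1, $z$ is independent of $C$, and
\[
\hat\mu(\theta)=\phi_C(z),\qquad \hat\nu(\theta)=e^{-z'\Psi_Cz/2}.
\]
Use $d\le2$ when $\tr\Psi_C>\Lambda$. Otherwise use (\ref{smooth}) and Lemma 3. \qed

\head{Proof of Theorem 1 (contd.):} Apply Proposition 2 with $m=\lfloor\frac12\log_2(1/\rho)\rfloor$, which tends to infinity. Then $J\le\rho^{-1/2}$ and $\epsilon\le\delta(C)+\rho^{1/4}\to0$. Since $E\,\tr\Psi_C=1$, we have $P(\tr\Psi_C>\Lambda)\le1/\Lambda$. In Lemma 4, take the limit along the sequence of panels and then let $r,\Lambda\to\infty$. This proves the first assertion.

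For the second, a linear map of norm $a$ multiplies the distance $d$ by at most $\max(1,a)$. Since $s\|W_C^{-1/2}\|=O_p(1)$, the conditional law of $W_C^{-1/2}S$ converges to $N(0,I_k)$ in probability. Finally, $V_C^{-1/2}(\hat\beta-\beta)$ equals $W_C^{-1/2}S$ multiplied by $V_C^{-1/2}Q^{-1}W_C^{1/2}$. This is an orthogonal matrix that depends only on $(X,C)$. \qed

\head{PROOF OF THEOREM 2:}

(a) Use Lemma 4 with a constant state and $\Lambda=1$. Then $P(\tr\Psi_C>1)=0$ and $\epsilon=\delta+\sqrt\rho$. If $\epsilon$ is below a constant depending on $k$, choose $r^2=\log(1/\epsilon)/(2\gamma_k)\ge1$. The bound becomes $\gamma_k(r^{-1}+\sqrt\epsilon)$, which gives (\ref{rate}). Otherwise (\ref{rate}) follows from $d\le2$. Standardization is handled as in Theorem 1. Note that the proof of (\ref{rate}) applies to any matrix $\tilde X$ that is independent of $\varepsilon$ and satisfies A2, whether or not it has the form $MX$.

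(b) Take any sequence of symmetric matrices $A$ with $\|A\|\le1$. Put $B=(3I+A)/4$, and use the regressor $G^{1/2}z$ with $z\sim N(0,B)$. It lies in the range of $M$, and its covariance is between $G/2$ and $G$. Here $S/s=z'U$ and $W/s^2=z'\Psi z$. The latter has mean $\tr(B\Psi)$ and variance at most $2\rho$.

Along any subsequence on which $\tr(B\Psi)$ converges, say to $v$, the hypothesis gives
\[
Ee^{-\theta^2U'BU/2}=Ee^{i\theta z'U}\to e^{-\theta^2v/2}\qquad\text{for every real }\theta .
\]
By the continuity theorem for Laplace transforms, $U'BU\to v$ in probability. These variables are nonnegative and their means tend to $v$, so the convergence holds in $L^1$. Hence $E|U'BU-\tr(B\Psi)|\to0$ along the whole sequence.

Subtracting the same statement for $A=0$ gives $E|U'AU-\tr(A\Psi)|\to0$. Choosing $A$ to attain at least half of the supremum that defines $\delta$ completes the proof. \qed

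\head{PROOF OF THEOREM 3:}

Let $C_g$ be the state given by Theorem 1 for group $g$, and let $S_g$ be the score of that group. Write
\[
\theta_g=r_nl'(\hat\beta_g-\beta)=u_g'S_g/s_g,\qquad u_g=r_ns_gQ_g^{-1}l=O_p(1).
\]
Given $(X,C_1,\ldots,C_q)$, the $\theta_g$ are independent. By Theorem 1, the conditional law of $\theta_g$ is within $o_p(1)$ of $N(0,v_g)$, where $v_g=u_g'W_{C_g}u_g/s_g^2=O_p(1)$.

Every subsequence therefore has a further subsequence along which $(\theta_g)_g\Rightarrow(\sqrt{\bar v_g}\,Z_g)_g$. Here the $Z_g$ are i.i.d.\ standard normal and independent of the random vector $\bar v$. The second rate condition implies $\max_g\bar v_g>0$ almost surely. So the coordinates of the limit are almost surely not all equal, and $t_q$ converges in law to their $t$ statistic $t_\infty$.

For $\alpha<\alpha'\le0.083$, applying (R3) given $\bar v$ yields
\[
\limsup P(|t_q|>cv(\alpha))\le P(|t_\infty|>cv(\alpha'))\le\alpha'.
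\]
Let $\alpha'$ decrease to $\alpha$. \qed

\head{PROOF OF THEOREM 4:}

Put $\bar a=a_0+2\sum_{j\ge1}a_j$. We have $s^2=T\,\tr(\Sigma\Omega)$, and A4 gives $\Gamma\preceq\bar a\,I_T\otimes\Omega$. Hence $\rho\le\bar a/T\to0$.

By polarization, it suffices to show $l'(\hat W-W)l/s^2\to0$ in probability when $\sum_j|l_j|\le1$. The vector $z=\tilde Xl$ then has proxy $G$. Put
\[
\xi_t=z_t'\varepsilon_t/s,\qquad c_{tt'}=z_t'\Gamma_{tt'}z_{t'}/s^2,\qquad \sigma^2=\sum_{t,t'}c_{tt'}=l'Wl/s^2 .
\]
The fourth moment bound for subgaussian vectors and Minkowski's inequality give $\|z_t'\Omega z_t\|_2\le4\,\tr(\Sigma\Omega)$. Hence
\begin{equation}\label{cbound}
\|c_{tt'}\|_2\le4a_{|t-t'|}/T,\qquad \|\sigma^2\|_2\le4\bar a,\qquad E\sigma^2\le1 .
\end{equation}

\medskip\noindent{\sc Step 1: Block sums.} Cut $\{1,\ldots,T\}$ into consecutive blocks $B$ by a grid of spacing $b$, with any of the $b$ possible offsets. Put $\hat\sigma^2=\sum_B(\sum_{t\in B}\xi_t)^2$. We show that $E|\hat\sigma^2-\sigma^2|\to0$ for every sequence of offsets.

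There are at most $2T/b$ cuts. By (\ref{cbound}), the sum of $E|c_{tt'}|$ over pairs in different blocks is at most
\[
\Delta=8\sum_{j\ge1}a_j\min(1,2j/b)\to0 .
\]
Fix $m$. Let $\omega^1,\ldots,\omega^m$ be independent vectors of random signs, each constant within blocks and independent across blocks, and all independent of the data. Put $y_j=\sum_t\omega^j_t\xi_t$. Given $X$ and the signs, $y=(y_1,\ldots,y_m)'$ has covariances $\Xi_{jj'}=\sum_{t,t'}\omega^j_t\omega^{j'}_{t'}c_{tt'}$. We have $E|\Xi_{jj}-\sigma^2|\le2\Delta$ and, for $j\ne j'$,
\[
E\,\Xi_{jj'}^2=\sum_{B,B'}E\Big(\sum_{t\in B,\,t'\in B'}c_{tt'}\Big)^2\le\sum_B\Big(\frac{4\bar a|B|}{T}\Big)^2\le\frac{16\bar a^2b}{T}\to0 .
\]

Changing the signs of whole periods preserves the proxy $I_T\otimes\Sigma$. So (\ref{rate}) applies, given the signs, to the $m$ columns $(\omega_t^jz_t)_t$. It follows that the conditional law of $y$ is within $o_p(1)$ of $N(0,\sigma^2I_m)$. Since $\sigma^2$ is tight and $E\sigma^2\le1$,
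\[
\limsup E\min\big(1,\big|m^{-1}|y|^2-\sigma^2\big|\big)\le\sqrt{2/m}.
\]

On the other hand, given the data, the $y_j^2$ are i.i.d.\ with mean $\hat\sigma^2$ and variance at most $2\hat\sigma^4$. Also $E\hat\sigma^2=Ey_1^2\le1$. Therefore $E\big|m^{-1}|y|^2-\hat\sigma^2\big|\le\sqrt{2/m}$. As $m$ is arbitrary, $\hat\sigma^2-\sigma^2\to0$ in probability.

The variable $(\sigma^2-\hat\sigma^2)_+$ is at most $\sigma^2$, which is bounded in $L^2$, so it tends to zero in $L^1$. Together with $|E(\hat\sigma^2-\sigma^2)|\le\Delta$, this proves the claim.

\medskip\noindent{\sc Step 2: Bartlett weights.} For $v\in\mathbb R^T$ put $|v|_b^2=\sum_{t,t'}(1-|t-t'|/b)_+v_tv_{t'}$. This is the average over the $b$ offsets of $\sum_B(\sum_{t\in B}v_t)^2$. Hence $|\cdot|_b$ is a seminorm with $|v|_b^2\le b|v|^2$. By Step 1, $|\xi|_b^2-\sigma^2\to0$ in $L^1$.

\medskip\noindent{\sc Step 3: Residuals.} We have $l'\hat Wl/s^2=|(z_t'e_t/s)_t|_b^2$ and $e_t=\varepsilon_t-\bar\varepsilon-\tilde X_tQ^{-1}S$, where $\bar\varepsilon=T^{-1}\sum_t\varepsilon_t$. Since $\Var(\bar\varepsilon)\preceq\bar a\Omega/T$,
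\[
E\sum_t(z_t'\bar\varepsilon)^2/s^2\le\bar a/T .
\]
Since $E\|\tilde X_t\|_F^4\le16k^2(\tr\Sigma)^2$ and $S/s=O_p(1)$,
\[
\sum_t(z_t'\tilde X_tQ^{-1}S)^2/s^2\le\|Q^{-1}\|^2\,|S/s|^2\sum_t\|\tilde X_t\|_F^4=O_p(1/T).
\]
So using residuals changes the seminorm by $O_p(\sqrt{b/T})$. This proves $(\hat W-W)/s^2\to0$ in probability.

\medskip
If $s^2/\lambda_{\min}(W)=O_p(1)$, it follows that $W^{-1/2}\hat WW^{-1/2}\to I_k$ in probability. The Wald statistic is therefore $1+o_p(1)$ times its version with $V$ in place of $\hat V$. That version equals $|PW^{-1/2}S|^2$, where $P$ is an orthogonal projection of rank $q$ depending only on $X$. By Theorem 2(a), the law of $W^{-1/2}S$ given $X$ converges to $N(0,I_k)$ in probability, which gives the $\chi^2_q$ limit. \qed

\end{document}
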